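# Concept Projection via Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is about why concept projection works. The procedure, due to Wang, Gui, Negrea, and Veitch, edits the score of a text-guided generative model along a single direction. Their main theorem says that the edit resets the distribution of one concept and leaves that of another untouched. The existing proof splits scores into per-concept components, computes the score of a mixture, and reassembles the projected pieces. We prove the full theorem without these steps, by writing down three density ratios and applying the chain rule. The same ratios give the exact error when the orthogonality assumption fails, and they handle concepts with any finite number of values.

## 1 Introduction

Text-to-image models often express attributes that the user never asked for. For example, the prompt "a nurse" produces mostly pictures of women. Wang et al. [Wan+23a] propose to correct this by operating on the score $s[x] = \nabla_y \log p(y \mid x)$ of the prompt $x$. At each image $y$, they let $\Pi$ be the orthogonal projection onto $s[\text{“a woman”}] - s[\text{“a man”}]$, and they sample using

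$$(\mathbb I - \Pi)\, s[\text{“a nurse”}] + \Pi\, s[\text{“a person”}].$$

Their main result [Wan+23a, Theorem 4.4] gives conditions under which this is exactly the score of the intended distribution: nurses, with the sex proportions of "a person".

Why should one projection be enough? Our aim is to answer this as directly as possible. The idea is to start from the intended distribution and divide its density by those of the two prompts. Dividing by "a nurse" leaves a function of one number, the likelihood ratio $r$ of "a woman" to "a man". So these two scores differ along $\nabla r$. Dividing by "a person" leaves a function of the profession features. So these two scores differ orthogonally to $\nabla r$. Together, the two facts determine the intended score, and they give the formula above.

Section 2 sets out the model. Section 3 states and proves the theorem, using no earlier result about scores. Section 4 applies the same reasoning to the other operations of concept algebra.

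## 2 The Latent Concept Model

We first recall the setting of [Wan+23a].

**Prompts and Concepts** An image $Y \in \mathbb R^m$ and a discrete caption $X$ are independent given a discrete latent variable $C$. The concept variables $W$ and $Z$ are functions of $C$, with values in $\mathscr W$ and $\mathscr Z$. In the running example they are `profession` and `sex`. A distribution $Q$ on $\mathscr W \times \mathscr Z$ determines an image density and a score,

$$p[Q](y) := \sum_{w,z} p(y \mid w,z)\, Q(w,z), \qquad s[Q] := \nabla \log p[Q].$$

**Definition 2.1.** A prompt $x$ *elicits* the distribution $Q_x(w,z) := p(w,z \mid x)$. The concepts are *complete* for $x$ if $p(c \mid x,w,z) = p(c \mid w,z)$.

Under completeness, $p(y \mid x,w,z) = \sum_c p(y \mid c)\,p(c \mid w,z) = p(y \mid w,z)$. Averaging over $Q_x$ gives $p(y \mid x) = p[Q_x](y)$, so $s[x] = s[Q_x]$.

**Separability** The structural assumption is that each concept controls its own part of the image.

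**Definition 2.2.** $Y$ is *causally separable* with respect to $\mathscr W, \mathscr Z$ if $Y = g(Y_{\mathscr Z}, Y_{\mathscr W}, \xi)$ for an invertible differentiable map $g$, where

$$p(y_{\mathscr Z}, y_{\mathscr W}, \xi \mid w,z) = p(\xi)\, p(y_{\mathscr W} \mid w)\, p(y_{\mathscr Z} \mid z).$$

We regard $y_{\mathscr Z}, y_{\mathscr W}, \xi$ as functions of $y$, and write $J_{\mathscr Z}, J_{\mathscr W}$ for the Jacobians of the first two. As in the original proof, these coordinate maps and all densities are differentiable. Identities between scores are asserted where the scores are defined, that is, where their densities are positive.

## 3 Concept Projection

Now take $\mathscr Z = \{z_+, z_-\}$. Fix a distribution $Q_W$ on $\mathscr W$ and a desired distribution $P_Z$ on $\mathscr Z$. (In [Wan+23a], $P_Z$ is the training marginal. Here it may be arbitrary.) The procedure uses three reference scores,

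$$s^+ = s[Q_W \times \delta_{z_+}], \qquad s^- = s[Q_W \times \delta_{z_-}], \qquad s^\perp = s[Q_W \times P_Z].$$

These play the roles of "a woman", "a man", and "a person".

**Definition 3.1.** Let $\Pi(y)$ be the orthogonal projection of $\mathbb R^m$ onto the span of $s^+(y) - s^-(y)$. *Concept projection* is the pointwise operation

$$\mathrm{rm}_{\mathscr Z}[s] := (\mathbb I - \Pi)\, s + \Pi\, s^\perp.$$

**Theorem 3.2** ([Wan+23a, Theorem 4.4]). *Assume that*

*(i) the prompt $x$ elicits $Q_W^* \times \tilde Q_Z$;*

*(ii) $\mathscr W, \mathscr Z$ are complete for $x$, and $Y$ is causally separable with respect to them;*

*(iii) $J_{\mathscr Z} J_{\mathscr W}^T = 0$.*

*Then $\mathrm{rm}_{\mathscr Z}[s[x]] = s[Q_W^* \times P_Z]$.*

(The matrices in (iii) are written $\partial y/\partial y_{\mathscr Z}$ and $\partial y/\partial y_{\mathscr W}$ in [Wan+23a]; see Appendix A.)

*Proof.* Put $s^* = s[Q_W^* \times P_Z]$, and let $p^*, p^x, p^+, p^-, p^\perp$ be the densities whose scores are $s^*, s[x], s^+, s^-, s^\perp$. By (i), (ii), and a change of variables, each has the form

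$$p[A \times B](y) = p(\xi)\,\lvert\det Dg^{-1}(y)\rvert \cdot \sum_w A(w)\,p(y_{\mathscr W} \mid w) \cdot \sum_z B(z)\,p(y_{\mathscr Z} \mid z). \tag{1}$$

Cancelling common factors,

$$r := \frac{p^+}{p^-} = \frac{p(y_{\mathscr Z} \mid z_+)}{p(y_{\mathscr Z} \mid z_-)}, \qquad
\frac{p^*}{p^x} = \frac{P_Z(z_+)\,r + P_Z(z_-)}{\tilde Q_Z(z_+)\,r + \tilde Q_Z(z_-)}, \qquad
\frac{p^*}{p^\perp} = \frac{\sum_w Q_W^*(w)\,p(y_{\mathscr W} \mid w)}{\sum_w Q_W(w)\,p(y_{\mathscr W} \mid w)}. \tag{2}$$

Apply $\nabla \log$ to each ratio and use the chain rule.

- The first gives $s^+ - s^- = \nabla r / r$. So $\Pi$ projects onto the span of $\nabla r$, which lies in the row space of $J_{\mathscr Z}$.
- The second is a function of $r$, so $s^* - s[x]$ is a multiple of $\nabla r$. Thus $(\mathbb I - \Pi)\, s^* = (\mathbb I - \Pi)\, s[x]$.
- The third is a function of $y_{\mathscr W}$, so $s^* - s^\perp$ lies in the row space of $J_{\mathscr W}$, which is orthogonal to $\nabla r$ by (iii). Thus $\Pi\, s^* = \Pi\, s^\perp$.

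Adding the last two identities gives $s^* = \mathrm{rm}_{\mathscr Z}[s[x]]$. □

In words: the prompt already has the right score across the concept direction, and the reference has the right score along it. Points where $\nabla r = 0$, and concept distributions that are point masses, need no separate treatment.

**What Has Been Removed** The original argument consists of three lemmas and a three-part calculation [Wan+23a, Appendix D]. We keep the two steps that unpack the hypotheses: the factorization (1), and the use of the chain rule with (iii). The rest disappears for two reasons.

First, that argument analyzes $s^\perp - s[x]$. These scores differ in *both* concepts, so one must construct a $\mathscr Z$-score, a $\mathscr W$-score, and a background score, prove that they add, project them, and recombine them. We instead compare each of the two scores with $s^*$, from which it differs in *one* concept. No component scores are needed, and the Jacobian determinant is never differentiated.

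Second, that argument locates the concept direction by deriving the score of a mixture as a posterior-weighted average. We need no formula for this score. It is enough that $p^*/p^x$ is *some* function of $r$, since $\mathbb I - \Pi$ annihilates the gradient of every such function.

### 3.1 Example

**Necessity of Orthogonality** Assumption (iii) entered only through the third ratio. The other two tell us what happens without it.

**Corollary 3.3.** *Under (i) and (ii) alone, $\mathrm{rm}_{\mathscr Z}[s[x]] - s^* = \Pi\,(s^\perp - s^*)$. Hence concept projection is exact at $y$ if and only if $s^+ - s^-$ and $s^* - s^\perp$ are orthogonal at $y$.*

*Proof.* Substitute $(\mathbb I - \Pi)\,s[x] = (\mathbb I - \Pi)\,s^*$ into Definition 3.1. □

For a concrete case, fix $a \in \mathbb R$ and let

$$Y = (Y_{\mathscr Z} + a\xi,\; Y_{\mathscr W} + a\xi,\; \xi),$$

where, given $w, z \in \{0,1\}$, the variables $Y_{\mathscr Z} \sim N(z,1)$, $Y_{\mathscr W} \sim N(w,1)$, and $\xi \sim N(0,1)$ are independent. Take $z_+ = 1$, $z_- = 0$, $Q_W = \delta_0$, and $Q_W^* = \delta_1$. Then (2) gives

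$$\log r = y_1 - a y_3 - \tfrac12, \qquad \log (p^*/p^\perp) = y_2 - a y_3 - \tfrac12.$$

So $s^+ - s^- = (1,0,-a)$ and $s^* - s^\perp = (0,1,-a)$, and the error is $-\frac{a^2}{1+a^2}(1,0,-a)$ at every $y$. Since $J_{\mathscr Z} J_{\mathscr W}^T = a^2$, the procedure succeeds in this family exactly when (iii) holds.

## 4 Other Concept Operations

We now turn to the remaining operations in [Wan+23a] and its published revision [Wan+23b].

**Concept Transfer** The analogy identity takes a single cancellation. Here $\mathscr Z$ need not be binary.

**Theorem 4.1** ([Wan+23a, Theorem 3.7]). *Let $x_1, x_2, x_3$ elicit $Q_W^* \times Q_Z$, $Q_W \times Q_Z$, and $Q_W \times Q_Z^*$, and let (ii) hold for each prompt. Then $s[Q_W^* \times Q_Z^*] = s[x_1] - s[x_2] + s[x_3]$.*

*Proof.* By (1),

$$\frac{p[Q_W^* \times Q_Z^*]}{p[Q_W^* \times Q_Z]} = \frac{p[Q_W \times Q_Z^*]}{p[Q_W \times Q_Z]}.$$

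Apply $\nabla \log$ to both sides. □

**Concepts with Many Values** The revision projects onto the span of several score differences. This calls for several likelihood ratios.

**Proposition 4.2.** *Theorem 3.2 holds for $\mathscr Z = \{z_0, \dots, z_k\}$ if $\Pi$ projects onto the span of $s[Q_W \times \delta_{z_j}] - s[Q_W \times \delta_{z_0}]$ for $j = 1, \dots, k$.*

*Proof.* Put $r_j = p(y_{\mathscr Z} \mid z_j)/p(y_{\mathscr Z} \mid z_0)$, so that $r_0 = 1$. By (1), the spanning vectors are $\nabla r_j / r_j$, which lie in the row space of $J_{\mathscr Z}$. Also,

$$\frac{p^*}{p^x} = \frac{\sum_j P_Z(z_j)\, r_j}{\sum_j \tilde Q_Z(z_j)\, r_j}$$

is a function of $r_1, \dots, r_k$, so $s^* - s[x]$ lies in the range of $\Pi$. The third ratio in (2) is unchanged, so $\Pi s^* = \Pi s^\perp$. Conclude as before. □

**Diffusion Models** The diffusion versions [Wan+23a, Theorems A.1 and A.2] impose the same hypotheses on the noised image $Y_t$ at every noise level $t$. They follow by applying Theorems 4.1 and 3.2 to each $Y_t$.

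## 5 Related Work

The model, the procedure, and Theorems 3.2 and 4.1 are due to Wang et al. [Wan+23a]. Theirs is the closest work, and it contains the only earlier proof of Theorem 3.2 that we know. The revision [Wan+23b] recasts the theory in terms of concept subspaces, and still relies on component scores and the expansion of a mixture score. Posterior-weighted expansions also appear in recent work on logical guidance and on mixture weights [Ale+26; Den+26].

Both facts about ratios that we use are well known. That the ratio of two mixtures is a function of the likelihood ratio of their components is the key step in the classification-without-labels theorem of Metodiev et al. [MNT17]. The middle identity in (2) is the same formula. Related identities underlie corrections for a change of class prior [SLD02] and likelihood ratio estimation for mixtures [CPL15]. That Jacobian determinants cancel from density ratios is a standard tool in nonlinear ICA and causal representation learning [e.g., HM16; Var+24], and Yi et al. [Yi+26] organize that literature around log-density ratios. Our contribution is to apply these facts to the target density, where they yield the projection theorem directly.

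There is also a literature on composing models by adding scores [e.g., DLM20; Liu+22]. Bradley et al. [Bra+25] prove such compositions correct by cancelling factors of product densities, and our proof of Theorem 4.1 is the same cancellation. Their "projective composition" refers to matching marginals, and is a different notion from the orthogonal projection of scores studied here.

## 6 Discussion

We set out to explain why a rank-one edit of a score can reset the distribution of a concept exactly. In the ratio proof, each assumption has one job. Separability makes the likelihood ratio $r$ the same for every distribution of $W$. Having two concept values makes $r$ a scalar, so that reweighting $Z$ moves the score in only one direction. Orthogonality keeps changes of $W$ out of that direction.

Like the original, the argument assumes exact scores and exact separability. Corollary 3.3 accounts for failures of orthogonality. A natural next step is to bound the error when separability fails mildly, so that $r$ depends weakly on $W$.

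## A The Orthogonality Condition

This appendix checks that (iii) is the hypothesis of the original theorem. It plays no part in the proof.

In [Wan+23a] the condition is printed as $(\partial y/\partial y_{\mathscr Z})(\partial y/\partial y_{\mathscr W})^T = 0$. It is used once, in the proof of their Lemma D.3, through the substitution

$$\nabla_y f = (\partial y/\partial y_{\mathscr Z})^T\, \nabla_{y_{\mathscr Z}} f$$

for a function $f$ of $y_{\mathscr Z}$, and likewise for $\mathscr W$. By the chain rule, the matrices in this substitution are $J_{\mathscr Z}$ and $J_{\mathscr W}$. So the condition is (iii).

One might instead read the printed formula as saying that the partial derivatives of $g$ in $y_{\mathscr Z}$ are orthogonal to those in $y_{\mathscr W}$. With $G = Dg$, this says that the $(\mathscr Z, \mathscr W)$ block of $G^T G$ vanishes, whereas (iii) says the same of $G^{-1}G^{-T} = (G^T G)^{-1}$. When $\xi$ is absent the two readings are equivalent, because an invertible matrix is block diagonal exactly when its inverse is. When $\xi$ is present, the alternative reading would make the theorem false. In Section 3.1 the two partial derivatives of $g$ are $(1,0,0)$ and $(0,1,0)$ for every $a$, yet the conclusion fails whenever $a \neq 0$.
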